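# The Average Delay of Nearly Ideal Sequential Paging

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cheapest way to find a mobile user is to page cells one at a time in order of decreasing probability. We ask how many paging rounds are needed on average to come within a factor $1+\varepsilon$ of this ideal cost, whatever the number of cells and the (known) location probabilities. When the partition into paging zones may be drawn at random and the worst case delay is not limited, we determine the answer exactly for every $\varepsilon>0$, as the minimum of an explicit function of fewer than $1+2/\varepsilon$ variables. It has a closed form for $\varepsilon\ge0.55$, equals $2-\sqrt{37}/12$ at $\varepsilon=1$, and is $1/(2\varepsilon)+11/12+O(\sqrt\varepsilon)$ for small $\varepsilon$. We construct the worst case location distributions. We also show that a simple deterministic scheme needs fewer than $1+1/(2\varepsilon)$ rounds on average, a guarantee within $1/12$ of a round of the best possible.

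**Keywords:** cellular networks, sequential paging, average delay, distribution-free bounds

## 1. Introduction

A cellular network that must deliver a call searches for the user by paging groups of cells, one group per round. Small groups save bandwidth and large groups save time. Rose and Yates [12] showed that the expected number of cells paged is least when the cells are paged singly, the most probable first. We call this number the *ideal cost*. In information theory it is known as the guesswork of the distribution [11].

Much of the work on the tradeoff between cost and delay concerns finding good groups for a given distribution. A constraint on the worst case delay is handled by dynamic programming in [12], and faster algorithms appear in [3]. Simple partitions are evaluated numerically in [13]. A constraint on the average delay is studied in [1,12], and Krishnamachari, Gau, Wicker and Haas [10] give a dynamic program for it when delays are discretized.

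Guarantees that hold for every distribution have been stated in terms of the number of cells $n$. The uniform distribution is then the worst case [12], and $w$ rounds reduce the cost from $n$ to about $n(w+1)/(2w)$ [10]; see also [6]. It is observed in [10] that concentrated distributions do much better. For such distributions a bound proportional to $n$ says little, and the natural benchmark is the ideal cost. We therefore ask: *what average delay suffices to stay within a factor $1+\varepsilon$ of the ideal cost, for all $n$ and all distributions?*

The closest results known to us concern the inspection of equipment that fails silently, where a weighted sum of the same two quantities is minimized [4]. Keller [9] approximates frequent inspections by a continuous rate. Minimax schedules are known when only the mean lifetime [5], or a percentile and the monotonicity of the failure rate [8], is given. Diamond [7] solves a game on a finite interval by randomizing over a one-parameter family of schedules, a device that we also use. These games lack the feature that shapes our problem: because cells can be sorted, the density is non-increasing.

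Groups of equal size easily give an average delay of $1+1/\varepsilon$, and a random offset improves this to $1+1/(2\varepsilon)$. We show that the second bound needs no randomness. Our main result is the exact optimum for randomized schemes, which is strictly smaller for every $\varepsilon$. The matching lower bound comes from a distribution made of a spike, a finite staircase and an exponentially decaying tail. It also determines the deterministic optimum to within $1/12$ of a round.

Section 2 fixes the notation and states the problem. Section 3 constructs the paging schemes, and section 4 shows how close they are to optimal. Section 5 concludes. The proofs are collected in the appendix.

## 2. Definitions and notation

The user is in one of $n$ cells, with known probabilities $\pi_1\ge\dots\ge\pi_n$. A *deterministic scheme* partitions the cells into zones $Z_1,\dots,Z_w$, which are paged in turn until the user is found. Let $p_i$ be the probability of $Z_i$, and call $S_i=|Z_1|+\dots+|Z_i|$ the $i$th *boundary*. The worst case delay is $w$, and the average cost and average delay are

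$$\overline L=\sum_{i=1}^wS_ip_i,\qquad \overline D=\sum_{i=1}^w ip_i. \tag{1}$$

For given zone sizes, filling the zones in the order $1,\dots,n$ minimizes both quantities [12], so we consider only such partitions. A *randomized scheme* draws a partition independently of the user's location, and $\overline L$ and $\overline D$ are then also averaged over the draw. The ideal cost is

$$L_0=\sum_{j=1}^nj\pi_j. \tag{2}$$

A scheme is *$\varepsilon$-efficient* if $\overline L\le(1+\varepsilon)L_0$.

**Problem** (Average delay of nearly ideal paging). Given $\varepsilon>0$, determine

$$\sup_{n,\pi}\ \min\{\overline D:\text{ the scheme is $\varepsilon$-efficient}\}.$$

We write $D_{\rm det}(\varepsilon)$ for this value when schemes are deterministic, and $D_{\rm ran}(\varepsilon)$ when they may be randomized. Clearly $D_{\rm ran}\le D_{\rm det}$. In the terms of problem B of [10], with the number of zones left free, this is the smallest average delay constraint that never raises the cost by more than the factor $1+\varepsilon$.

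**An example.** Let $\pi=(0.4,0.2,0.1,0.1,0.1,0.05,0.05)$. Paging singly has cost and delay $L_0=2.65$. The boundaries $2,5,7$ give zone probabilities $0.6,0.3,0.1$, so that $\overline L=3.4$ and $\overline D=1.5$. This scheme is $\frac12$-efficient.

## 3. Construction of nearly ideal paging schemes

### 3.1. A deterministic scheme

The following scheme uses only the order of the cells and the number $L_0$.

**Theorem 1.** Let $k$ be a positive integer. Page $\lceil k/2\rceil$ cells in the first round and $k$ cells in each later round, until the cells run out. Then
$$\overline L\le L_0+\frac{k-1}2,\qquad \overline D\le1+\frac{L_0}k .$$
For $k=\lfloor2\varepsilon L_0\rfloor+1$ the scheme is $\varepsilon$-efficient and has $\overline D<1+1/(2\varepsilon)$.

*Proof.* See appendix. □

The example of section 2 is this scheme for $\varepsilon=\frac12$.

### 3.2. Randomized schemes

Shifting all boundaries by a common uniform offset gives the same guarantee $1+1/(2\varepsilon)$. We do better by letting the shift grow from one boundary to the next, until it ranges over a whole zone.

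**Definition.** A *profile* is a non-decreasing sequence $v=(v_1,v_2,\dots)$ in $[0,1]$ that is eventually equal to 1. Put
$$g_i=\frac{v_i(v_{i+1}-v_i)}{12(1+\varepsilon)} .$$
Set $M_i=1$ and $y_i=\frac12$ whenever $v_i=1$, and define the earlier $M_i>0$ and $y_i$ backwards by

$$y_{i+1}=y_i+\varepsilon(M_i-1), \tag{3}$$
$$y_i=\frac{M_i}2-\frac{g_i}{M_i}. \tag{4}$$

Thus $M_i$ is the positive root of $(\varepsilon+\frac12)M^2-(y_{i+1}+\varepsilon)M-g_i=0$. Finally, let $x_0=0$, $x_i=M_1+\dots+M_i$, and

$$s_i(u)=x_{i-1}+y_i+v_iu. \tag{5}$$

The scheme with profile $v$ and scale $\ell>0$ draws $U$ uniformly from $[-\frac12,\frac12]$ and, independently, $V$ uniformly from $(0,1)$. Its boundaries are $\min\{n,\lfloor\ell s_i(U)+V\rfloor\}$, and empty zones are skipped.

**Theorem 2.** For every $\varepsilon>0$, every profile $v$ and every distribution $\pi$, there is a scale at which this scheme is $\varepsilon$-efficient and has $\overline D\le1+y_1/\varepsilon$.

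*Proof.* See appendix. □

## 4. Limits on the performance of sequential paging

### 4.1. The exact tradeoff

Our main result is that no other form of randomization gives a better guarantee.

**Theorem 3.** For every $\varepsilon>0$, the minimum $\beta(\varepsilon)$ of $y_1$ over all profiles is attained by a profile with fewer than $1+2/\varepsilon$ entries below 1, and
$$D_{\rm ran}(\varepsilon)=1+\frac{\beta(\varepsilon)}{\varepsilon}.$$

*Proof.* See appendix. □

The worst case is approached by fine discretizations of one distribution on $[0,\infty)$. It has an atom at the origin, which may be thought of as the user's home cell. Its density $f$ then has one flat step for each entry of the optimal profile below 1. After a transition of unit length, the density obeys $(1+\varepsilon)f(t)=\int_{t-1}^tf$, an equation familiar from waiting times in the M/D/1 queue.

For the weighted sum of cost and delay considered in [10,12], the same value is exact without randomization.

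**Corollary 3.1.** For every $\pi$ and every $\lambda>0$, some deterministic scheme satisfies
$$\overline L+\lambda\overline D\le(1+\varepsilon)L_0+\lambda D_{\rm ran}(\varepsilon).$$
This statement is false if $D_{\rm ran}(\varepsilon)$ is replaced by any smaller number.

### 4.2. Explicit values

**Theorem 4.** The following hold.

(i) For every $\varepsilon>0$, we have $0.492<\beta(\varepsilon)<\frac12$ and
$$\frac1{2\varepsilon}+\frac{11}{12}<D_{\rm ran}(\varepsilon)\le D_{\rm det}(\varepsilon)\le\frac1{2\varepsilon}+1 .$$

(ii) For $\varepsilon\ge0.55$,
$$D_{\rm ran}(\varepsilon)=\frac32+\frac1{2\varepsilon}-\frac12\sqrt{1+\frac1{6(1+\varepsilon)(1+2\varepsilon)}} .$$

(iii) As $\varepsilon\to0$, $D_{\rm ran}(\varepsilon)=\frac1{2\varepsilon}+\frac{11}{12}+O(\sqrt\varepsilon)$.

*Proof.* See appendix. □

Thus an average of two rounds always suffices to stay within 50% of the ideal cost, three rounds within 25%, and six rounds within 10%. None of these delays can be lowered by $1/12$. To guarantee twice the ideal cost, a randomized scheme needs exactly $2-\sqrt{37}/12\approx1.4931$ rounds.

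Under a tight delay constraint, the guarantee of theorem 1 is even closer to the deterministic optimum.

**Theorem 5.** As $\varepsilon\to\infty$, $D_{\rm det}(\varepsilon)=1+\frac1{2\varepsilon}-O(\varepsilon^{-3})$. In particular, $D_{\rm ran}(\varepsilon)<D_{\rm det}(\varepsilon)$ for all large $\varepsilon$.

*Proof.* See appendix. □

### 4.3. Worst case delay

No bound independent of $n$ is possible for the worst case delay. Its optimal order of growth can, however, be combined with an almost optimal average delay.

**Theorem 6.** Fix $\varepsilon,\eta>0$.

(i) There is a constant $C$ such that every distribution on $n$ cells has an $\varepsilon$-efficient randomized scheme with $\overline D\le D_{\rm ran}(\varepsilon)+\eta$ that never uses more than $C+\ln n/\ln(1+2\varepsilon)$ zones.

(ii) If $\pi_j$ is proportional to $1/(j(j+1))$, then every $\varepsilon$-efficient scheme has worst case delay at least $(1-o(1))\ln n/(2\varepsilon)$ as $n\to\infty$.

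*Proof.* See appendix. □

## 5. Conclusion

We measured sequential paging against the ideal cost of each distribution. In the worst case, the relative excess cost times the average number of extra rounds lies between $0.492$ and $\frac12$. We determined this product exactly for randomized schemes and constructed the distributions that force it. Equal zones preceded by a half zone give almost the optimal guarantee, and require only a ranking of the cells and one further statistic per user.

The exact value of $D_{\rm det}(\varepsilon)$, within the interval of theorem 4(i), remains open.

## Appendix. Proofs

Throughout, we write
$$\rho=\frac1{1+\varepsilon},\qquad r=\frac1{1+2\varepsilon},\qquad \Delta_i=v_{i+1}-v_i,\qquad z_i=\tfrac12-y_i .$$

### Proof of theorem 1

Let $h=\lceil k/2\rceil$. Let $e(j)$ be the number of cells that follow cell $j$ in its zone, counted as if the last zone were complete. The sequence $e(j)$ has period $k$, and its first period is $h-1,\dots,0,k-1,\dots,h$.

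Since $h-1\le(k-1)/2\le h$, the numbers $e(j)-(k-1)/2$ in a period are first non-positive and then non-negative, and they sum to zero. All their partial sums are therefore non-positive. As $\pi$ is non-increasing, summation by parts gives $\sum_j\pi_je(j)\le(k-1)/2\le h$.

A user in cell $j$ is found at cost at most $j+e(j)$, in round $1+(j+e(j)-h)/k$. Averaging gives both bounds. The last claim follows from $k-1\le2\varepsilon L_0<k$. □

### Proof of theorem 2

Equations (3) and (4) are equivalent to

$$M_i-1=2r\Big(\frac{g_i}{M_i}-z_{i+1}\Big),\qquad z_i=rz_{i+1}+(1-r)\frac{g_i}{M_i}. \tag{A.1}$$

**Lemma 1.** For every profile and every $i$,
$$0\le z_i\le\frac\rho{11}\min\{\tfrac14,1-v_i\},\qquad |M_i-1|\le\frac\rho{22}, \tag{A.2}$$
$$v_i\le2y_i\le M_i,\qquad v_{i+1}\le M_i. \tag{A.3}$$

*Proof.* The claims are clear when $v_i=1$. Assume them for $i+1$. Then $y_{i+1}>0$, so $M_i$ is well defined. By (A.1), $M_i\ge1-2z_{i+1}$, which is at least $1-\rho/22$ and at least $v_{i+1}$. Hence
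$$0\le \frac{g_i}{M_i}\le\frac{\rho\, v_i(1-v_i)}{11}\le\frac\rho{11}\min\{\tfrac14,1-v_i\}.$$
Now (A.1) gives (A.2), which implies $v_i\le2y_i$. Equation (4) gives $2y_i\le M_i$. □

We use a continuous formulation, as in [12]. Let $X\ge0$ have finite mean $\mu$ and tail $T(x)=\Pr(X>x)$. Call $X$ *sorted* if $T$ is convex on $[0,\infty)$. This means that $X$ has a non-increasing density and possibly an atom at 0.

A *schedule* is a sequence $0\le s_1\le s_2\le\cdots$ tending to infinity. It finds $X$ in the first round $I$ with $s_I\ge X$, at cost $s_I$. Define

$$F(s)=\mathbb E[s_I+\varepsilon(I-1)]=s_1+\sum_{i\ge1}(s_{i+1}-s_i+\varepsilon)T(s_i). \tag{A.4}$$

By (A.3), $s_i(u)\in[x_{i-1},x_i]$ for $|u|\le\frac12$, so $s(u)$ is a schedule. By (3),

$$s_{i+1}(u)-s_i(u)+\varepsilon=(1+\varepsilon)M_i+\Delta_iu. \tag{A.5}$$

**Lemma 2.** If $X$ is sorted, then $\mathbb E\,F(s(U))\le y_1+(1+\varepsilon)\mu$. Equality holds if $T$ is affine on $[x_{i-1},x_i]$ for every $i$ with $v_i<1$.

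*Proof.* Let $\nu_i$ be the image under $u\mapsto s_i(u)$ of the measure $(M_i+\rho\Delta_iu)\,du$ on $[-\frac12,\frac12]$. By (A.4) and (A.5),
$$\mathbb E\,F(s(U))=y_1+(1+\varepsilon)\sum_i\int T\,d\nu_i .$$
The mass of $\nu_i$ is $M_i$. Its first moment about $x_{i-1}$ is $M_iy_i+g_i=M_i^2/2$. So $\nu_i$ integrates affine functions exactly as Lebesgue measure on $[x_{i-1},x_i]$ does.

Suppose $v_i>0$. Then $\nu_i$ lives on an interval $B\subseteq[x_{i-1},x_i]$, where by (A.3) its density is at least $(M_i-\Delta_i)/v_i\ge1$. Let $a$ be the affine function that agrees with $T$ at the ends of $B$. By convexity, $T-a\le0$ on $B$ and $T-a\ge0$ outside $B$. Therefore
$$\int(T-a)\,d\nu_i\le\int_B(T-a)\le\int_{x_{i-1}}^{x_i}(T-a),$$
and so $\int T\,d\nu_i\le\int_{x_{i-1}}^{x_i}T$. If $v_i=0$, the same conclusion is Jensen's inequality. Equality holds if $T$ is affine on $[x_{i-1},x_i]$, and also if $v_i=1$, since $\nu_i$ is then Lebesgue measure on that interval. Summing over $i$ and using $\int_0^\infty T=\mu$ completes the proof. □

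Now let $Y$ be the user's cell and put $X=Y-V$. This variable is sorted, bounded, positive and independent of $U$, with mean $\mu=L_0-\frac12$. Let $I$ be the round in which $\ell s(U)$ finds $X$. Lemma 2 applied to $X/\ell$ gives
$$\mathbb E[\ell s_I(U)]+\varepsilon\ell\,\mathbb E[I-1]\le\ell y_1+(1+\varepsilon)\mu .$$
The quantity $\mathbb E[I-1]=\sum_i\mathbb E\,T(\ell s_i(U))$ is continuous in $\ell$. It tends to infinity as $\ell\to0$ and to zero as $\ell\to\infty$. Choose $\ell$ so that it equals $y_1/\varepsilon$. Then $\mathbb E[\ell s_I(U)]\le(1+\varepsilon)\mu$.

We have $Y\le\lfloor\ell s_i(U)+V\rfloor$ exactly when $X\le\ell s_i(U)$. The paging scheme therefore finds the user within $I$ rounds, at cost at most $\ell s_I(U)+V$. Thus $\overline D\le1+y_1/\varepsilon$ and $\overline L\le(1+\varepsilon)\mu+\frac12\le(1+\varepsilon)L_0$. □

### Proof of theorem 3 and corollary 3.1

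We derive optimality conditions for a profile, build a distribution from them, and show that on this distribution no schedule improves on the schedules $s(u)$.

Given a profile, define positive numbers $f_i$ and $A_i$, up to a common factor, by

$$A_i=f_i\big((1+\varepsilon)M_i-y_i\big),\qquad A_{i+1}=f_i(M_i-y_i). \tag{A.6}$$

With $v_0=f_0=0$, put
$$\gamma_i=f_{i-1}v_{i-1}+f_i(v_{i+1}-2v_i).$$
Call the profile *stationary* if, for some $J\ge1$,

$$0<v_1<\dots<v_J<1=v_{J+1},\qquad \gamma_1=\dots=\gamma_J=0,\qquad f_1\ge\dots\ge f_J,$$
$$M_J-y_J\le(\varepsilon+\tfrac12)v_J. \tag{A.7}$$

**Lemma 3.** There is a stationary profile with $J<1+2/\varepsilon$.

*Proof.* Let $N=\lceil1+2/\varepsilon\rceil$. Among the profiles with $v_{N+1}=1$, which form a compact set, choose one that minimizes the smooth function $y_1$. Let $J\le N$ be its number of entries below 1. We have $J\ge1$, because by (A.1) the profile $(\frac12,1,1,\dots)$ has $y_1<\frac12$.

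Differentiating $M_iy_i+g_i=M_i^2/2$ and using $\varepsilon\,dM_i=dy_{i+1}-dy_i$, we obtain
$$A_{i+1}\,dy_{i+1}-A_i\,dy_i=\varepsilon f_i\,dg_i .$$
Summing over $i\le N$ shows that $\partial y_1/\partial v_i=-\varepsilon\rho\gamma_i/(12A_1)$.

For $i\ge2$, equations (3) and (A.6) give

$$\Big(\frac{f_{i-1}}{f_i}-1\Big)(M_{i-1}-y_{i-1})=(1+\varepsilon)(M_i-M_{i-1})+\varepsilon, \tag{A.8}$$

where $0<M_{i-1}-y_{i-1}<1$ by (A.2). We claim that

$$g_i\ge g_{i-1}\quad\Longrightarrow\quad f_{i-1}>f_i. \tag{A.9}$$

This is clear from (A.8) if $M_i\ge M_{i-1}$. Otherwise $g_i/M_i\ge g_{i-1}/M_{i-1}$, and (3), (4) and (A.2) give
$$\tfrac12(M_i-M_{i-1})\ge y_i-y_{i-1}=\varepsilon(M_{i-1}-1)\ge-\varepsilon\rho/22 .$$
The right side of (A.8) is then at least $10\varepsilon/11$, which proves (A.9).

Suppose $v_{j-1}=v_j$ for some $1\le j\le J$, and take the largest such $j$. Then $\Delta_j>0$, so $v_j$ can be increased, and minimality forces $\gamma_j\le0$. On the other hand, $\gamma_j=(f_{j-1}-f_j)v_j+f_j\Delta_j$. This is positive for $j=1$, when $v_1=0$. It is positive for $j\ge2$ by (A.9), since $g_{j-1}=0$. This contradiction shows that $0<v_1<\dots<v_J<1$, and hence $\gamma_i=0$ for $i\le J$.

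These equations say that $\Delta_1=v_1$ and
$$\Big(\frac{f_{i-1}}{f_i}-1\Big)v_{i-1}=\Delta_{i-1}-\Delta_i\qquad(2\le i\le J).$$
If $f_{i-1}\le f_i$, then $\Delta_i\ge\Delta_{i-1}$ and so $g_i\ge g_{i-1}$, contrary to (A.9). Thus $f_1>\dots>f_J$. Summing (A.8) and using (A.2), we find
$$\varepsilon(J-1)-\frac1{11}\le\sum_{i=2}^J\Big(\frac{f_{i-1}}{f_i}-1\Big)\le\frac{\Delta_1-\Delta_J}{v_1}\le1 .$$
Hence $J<1+2/\varepsilon\le N$. It follows that $v_{J+1}$ can be decreased, so $\gamma_{J+1}=f_Jv_J-f_{J+1}\ge0$. Since $(\varepsilon+\frac12)f_{J+1}=f_J(M_J-y_J)$, this is (A.7). □

Fix any stationary profile and put $b=x_J$. For $t\ge b$ define
$$\sigma(t)=\begin{cases}s_J(t-b-\frac12),&b\le t<b+1,\\ t-1,&t\ge b+1.\end{cases}$$
This function is non-decreasing, and it maps $[b,b+1)$ into $[x_{J-1},b)$. Let $f=f_i$ on $[x_{i-1},x_i)$ for $i\le J$, and continue $f$ as the solution of the linear Volterra equation

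$$(1+\varepsilon)f(t)=\int_{\sigma(t)}^tf(x)\,dx\qquad(t\ge b). \tag{A.10}$$

**Lemma 4.** The function $f$ is positive and non-increasing, and it decays exponentially.

*Proof.* At a first point with $f(t)\le0$, the integral in (A.10) would be positive. So $f>0$. By (A.7),
$$f(b)=\rho f_J\big(M_J-y_J+\tfrac12v_J\big)\le f_Jv_J<f_J .$$
On $(b,b+1)$ we have $(1+\varepsilon)f'=f-f_Jv_J$. Thus $f-f_Jv_J$ stays non-positive there, and $f'\le0$. At $b+1$ the function $\sigma$ can only jump up, so $f$ can only jump down.

Suppose that $f$ is non-increasing on $[0,t_0]$, where $t_0\ge b+1$. Almost everywhere on $[t_0,t_0+1]$,
$$(1+\varepsilon)f'(t)=f(t)-f(t-1)\le f(t)-f(t_0).$$
So $(f(t)-f(t_0))e^{-\rho t}$ is non-increasing on this interval. Hence $f(t)\le f(t_0)$, and then $f'\le0$. By induction $f$ is non-increasing everywhere. Finally, (A.10) gives $f(t)\le\rho f(t-1)$ for $t\ge b+1$. □

Choose the common factor in (A.6) so that $A_1+\int_0^\infty f=1$. Let $X$ have an atom $A_1$ at 0 and density $f$. By lemma 4 it is sorted.

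**Lemma 5.** For this $X$, every schedule satisfies $F(s)\ge y_1+(1+\varepsilon)\mu$.

*Proof.* View a schedule as a path that starts at a point $0^-$ preceding 0. Its links cost $c(0^-,t)=t$ and $c(s,t)=(t-s+\varepsilon)T(s)$ for $0\le s\le t$. With $T(0^-)=1$ we have $c(s,t)-c(s,t')=(t-t')T(s)$, which gives the Monge inequality

$$c(s,t)+c(s',t')\ge c(s,t')+c(s',t)\qquad(s\le s'\le t'\le t). \tag{A.11}$$

Let $W_k(t)$ be the least cost of a path with $k$ links from $0^-$ to $t$, and put $K=J+1$.

*Step 1: paths beyond $b$.* For $t\ge b$ let $Q(t)=\int_t^\infty T(\sigma(x))\,dx$. By (A.10), the functions $Q(s)$ and $c(s,s+1)+Q(s+1)$ have the same derivative almost everywhere on $[b,\infty)$. Both vanish at infinity, so they are equal. The derivative of $c(s,t)+Q(t)$ in $t$ is $T(s)-T(\sigma(t))$, which is non-positive for $t<s+1$ and non-negative for $t>s+1$. Therefore

$$c(s,t)\ge Q(s)-Q(t)\qquad(b\le s\le t), \tag{A.12}$$

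with equality when $t=s+1$.

*Step 2: paths with $K$ links.* For $i\le J$ let $T_i$ be the affine function that agrees with $T$ on $[x_{i-1},x_i]$, and let $T_0\equiv1$. Since $T\ge T_i$ for $1\le i\le J$, a path $s_1,\dots,s_K$ costs at least
$$G=s_1+\sum_{i=1}^J(s_{i+1}-s_i+\varepsilon)T_i(s_i).$$
For $i\le J$,
$$\frac{\partial G}{\partial s_i}=T_{i-1}(s_{i-1})-T_i(s_i)-f_i(s_{i+1}-s_i+\varepsilon).$$
At $s(u)$, for any real $u$, equations (A.5) and (A.6) show that this equals
$$A_i+f_iy_i-(1+\varepsilon)f_iM_i-\gamma_iu=0 .$$
Changing each $s_i$ by $v_i\theta_i$, with $\theta_K=0$, therefore changes $G$ by
$$\sum_{i=1}^Jf_i\big(v_i^2\theta_i^2-v_iv_{i+1}\theta_i\theta_{i+1}\big)=\frac12\sum_{i=1}^Jf_iv_iv_{i+1}(\theta_i-\theta_{i+1})^2\ge0,$$
where the identity uses $\gamma_i=0$.

So the minimum $P(t)$ of $G$ subject to $s_K=t$ is attained at $s(t-b-\frac12)$. The function $P$ is quadratic, with $P'(t)=T_J(s_J(t-b-\frac12))$ and $P''=-f_Jv_J$. We have $W_K\ge P$ everywhere. On $[b,b+1]$ we have $W_K=P$, since each $s_i(u)$ then lies in $[x_{i-1},x_i]$.

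On this interval $P'=-Q'$, so $P+Q$ equals a constant $F^*$. By the equality case of (A.12),

$$P(b+1)=P(b)+c(b,b+1), \tag{A.13}$$

and $F(s(u))=F^*$ for all $|u|\le\frac12$. The equality case of lemma 2 now gives $F^*=y_1+(1+\varepsilon)\mu$.

*Step 3: one link fewer or more.* We claim that

$$W_{K-1}(b)\ge W_K(b),\qquad W_{K+1}(b+1)\ge W_K(b+1). \tag{A.14}$$

The first inequality follows from (A.13) and $W_K(b+1)\le W_{K-1}(b)+c(b,b+1)$.

For the second we need $W_K(t)+c(t,b+1)\ge P(b+1)$ for all $t\le b+1$. If $t\ge b$, this follows from (A.12) and $P+Q=F^*$. If $t<b$, the left side is at least
$$\varphi(t)=P(t)+(b+1-t+\varepsilon)T_J(t).$$
Here $\varphi''=f_J(2-v_J)>0$, and $\varphi'(b)=(1+\varepsilon)(f(b)-f_J)\le0$ by (A.10) and lemma 4. Hence $\varphi(t)\ge\varphi(b)=P(b+1)$.

*Step 4: any number of links.* We use the path swapping argument for Monge graphs [2]. If $t\le t'$ and $k>k'\ge1$, then

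$$W_k(t)+W_{k'}(t')\ge W_{k-1}(t)+W_{k'+1}(t'). \tag{A.15}$$

Indeed, let $a$ and $a'$ be optimal paths for the two terms on the left, and let $i\ge1$ be least with $a'_i\ge a_{i+1}$. Then $i\le k'$ and $a'_{i-1}\le a_i\le a_{i+1}\le a'_i$. Replace the links $(a'_{i-1},a'_i)$ and $(a_i,a_{i+1})$ by $(a'_{i-1},a_{i+1})$ and $(a_i,a'_i)$, and apply (A.11).

Let $t\in[b,b+1]$. For $k>K$, apply (A.15) to $W_k(t)+W_K(b+1)$. With (A.14) this gives $W_k(t)\ge W_{k-1}(t)$. For $k<K$, apply it to $W_K(b)+W_k(t)$, which gives $W_k(t)\ge W_{k+1}(t)$. Thus every path from $0^-$ to $t$ costs at least $P(t)=F^*-Q(t)$.

*Step 5: arbitrary schedules.* Let $t$ be the first point of a schedule with $t\ge b$, and let $s$ be its predecessor. We claim that the path up to $t$ costs at least $F^*-Q(t)$. For $t\le b+1$ this is step 4. For $t>b+1$, (A.11) gives
$$c(s,t)\ge c(s,b+1)-c(b,b+1)+c(b,t).$$
By step 4, (A.13) and (A.12), the path up to $t$ then costs at least
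$$P(b+1)-c(b,b+1)+c(b,t)=P(b)+c(b,t)\ge F^*-Q(t).$$
By (A.12), the remaining links cost at least $Q(t)$ in total. □

It remains to return to finitely many cells. For a positive integer $m$, let $Y=\max\{1,\lceil mX\rceil\}$ if $X\le m$, and $Y=1$ otherwise. This defines non-increasing probabilities on $n=m^2$ cells, with $L_0\le m\mu+1$.

To a deterministic scheme associate the schedule $S_1/m,\dots,S_w/m,m+1,m+2,\dots$. When $X\le m$, the two have the same delay, and their costs differ by the factor $m$. When $X>m$, the cost and the delay of the schedule are both at most $2X^2$. Since $\mathbb E[X^2;X>m]\to0$, lemma 5 gives

$$\overline L+\varepsilon m(\overline D-1)\ge(1+\varepsilon)L_0+m\big(y_1-o(1)\big) \tag{A.16}$$

as $m\to\infty$, uniformly over schemes. By averaging, (A.16) holds for randomized schemes too. An $\varepsilon$-efficient scheme therefore has $\overline D\ge1+y_1/\varepsilon-o(1)$.

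So $D_{\rm ran}(\varepsilon)\ge1+y_1/\varepsilon$ for every stationary profile, while theorem 2 gives the reverse inequality for every profile. Hence *every stationary profile minimizes $y_1$*, and lemma 3 completes the proof of the theorem.

For the corollary, some partition drawn by the scheme of theorem 2 does at least as well as the average. Inequality (A.16), with $\lambda=\varepsilon m$, shows that the constant cannot be lowered. □

### Proof of theorem 4

Unwinding (A.1) gives

$$z_j=\frac{\varepsilon r\rho}6\sum_{i\ge j}r^{i-j}\frac{v_i\Delta_i}{M_i}. \tag{A.17}$$

(i) We saw in lemma 3 that $\beta<\frac12$. Since $v_1\Delta_1\le v_2^2/4$ and $v_i\Delta_i\le(v_{i+1}^2-v_i^2)/2$,
$$\sum_ir^{i-1}v_i\Delta_i\le\frac{v_2^2}4+\frac r2(1-v_2^2)\le\max\Big\{\frac14,\frac r2\Big\}.$$
Moreover,
$$\frac1{\varepsilon r\rho}=\frac1\varepsilon+3+2\varepsilon>\frac{11}2,\qquad \frac1{\varepsilon r^2\rho}=\frac1\varepsilon+5+8\varepsilon+4\varepsilon^2\ge\frac1\varepsilon+10\varepsilon+\frac{19}4>11 .$$
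With $M_i\ge21/22$, equation (A.17) gives $z_1\le\frac{22}{21}\cdot\frac1{132}=\frac1{126}$. So $\beta>0.492$.

Next, $\sum_iv_i\Delta_i\le\frac12$, so (A.17) gives $z_j\le\varepsilon/11$ for all $j$. By (A.1), $M_i>1-2r\varepsilon=r$. Using this in (A.17) gives $z_1<\varepsilon/12$. The displayed bounds now follow from theorems 1 and 3.

(ii) Take $v=(\frac12,1,1,\dots)$, so that $J=1$ and $\gamma_1=0$. By (A.1) and (3),
$$M_1(M_1-1)=\frac{r\rho}{24},\qquad y_1=\tfrac12-\varepsilon(M_1-1).$$
For $\varepsilon\ge0.55$,
$$M_1-y_1=\tfrac12+(1+\varepsilon)(M_1-1)\le\tfrac12+\frac r{24}<0.525\le(\varepsilon+\tfrac12)v_1 .$$
The profile is therefore stationary, and $D_{\rm ran}=2+1/(2\varepsilon)-M_1$. Solving the quadratic for $M_1$ gives the formula.

(iii) Take $v_i=\min\{1,i/N\}$ with $N=\lceil\varepsilon^{-1/2}\rceil$. Then $\sum_iv_i\Delta_i=\frac12-O(\sqrt\varepsilon)$. For $i\le N$ we have $r^{i-1}=1-O(\sqrt\varepsilon)$, and $M_i\le1+O(\sqrt\varepsilon)$ by (A.1). So (A.17) gives $z_1/\varepsilon\ge\frac1{12}-O(\sqrt\varepsilon)$. Part (i) supplies the opposite bound. □

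### Proof of theorem 5

Put $q=1/\varepsilon$, which we take to be small. Let $X$ have density $q$ on $(0,1)$, density $q^2/2$ on $(1,2)$, and its remaining mass at 0. Then $(1+\varepsilon)\mu=\frac12+\frac54q+\frac34q^2$. Let the user's cell be $\max\{1,\lceil mX\rceil\}$, for an integer $m\ge(1+\varepsilon)/q^2$.

Take an $\varepsilon$-efficient deterministic scheme, divide its boundaries by $m$, and extend them to a schedule $s$. Since $L_0\le m\mu+1$,
$$s_1\le\overline L/m\le\tfrac12+\tfrac54q+O(q^2).$$
By convexity, $T(x)\ge q(1-x)+q^2/2$ and $T(x)\ge\frac12q^2\max\{0,2-x\}$. The first bound gives $s_1+\varepsilon T(s_1)\ge1+q/2$ and $T(s_1)\ge q/2-O(q^2)$. The second gives
$$(s_2-s_1)T(s_1)+\varepsilon T(s_2)\ge(2-s_1)\min\{T(s_1),q/2\}\ge\tfrac34q-O(q^2).$$
By (A.4), $\overline L/m+\varepsilon(\overline D-1)=F(s)\ge1+\frac54q-O(q^2)$. Hence $\varepsilon(\overline D-1)\ge\frac12-O(q^2)$, which together with theorem 1 proves the first claim. The second follows because theorem 4(ii) gives $D_{\rm ran}=1+1/(2\varepsilon)-(1+o(1))/(48\varepsilon^2)$. □

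### Proof of theorem 6

(i) Take an optimal profile with $J$ entries below 1, but solve (3) and (4) in both directions from $y_{J+1}=\frac12+\xi$, where $\xi>0$. For $i>J$ this gives
$$M_i=2y_i=1+2\xi(1+2\varepsilon)^{i-J-1}.$$
For $i\le J$, the numbers $M_i$ and $y_i$ are continuous increasing functions of $\xi$. Thus (A.3) still holds, and $y_1\le\beta+\varepsilon\eta$ when $\xi$ is small.

The inequality of lemma 2 and the proof of theorem 2 used only (3), (4), (A.3), $y_1>0$ and $x_i\to\infty$. They therefore apply unchanged. Now $x_i$ lies between two positive constant multiples of $(1+2\varepsilon)^i$. Whatever the scale, at most $O(1)+\ln n/\ln(1+2\varepsilon)$ of the points $\ell s_i(U)$ lie in $[1,n]$. The other points contribute at most two non-empty zones.

(ii) Let $x=\ln(n+1)$ and $S_0=0$. The user's cell $Y$ satisfies
$$\frac1{j+1}-\frac1{n+1}\le\Pr(Y>j)\le\frac1{j+1},$$
so $L_0\le x+1$. By the inequality of arithmetic and geometric means, a partition into $w$ zones has
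$$\overline L=\sum_{i=0}^{w-1}(S_{i+1}-S_i)\Pr(Y>S_i)\ge\sum_{i=0}^{w-1}\Big(\frac{S_{i+1}+1}{S_i+1}-1\Big)-1\ge w(e^{x/w}-1)-1\ge x+\frac{x^2}{2w}-1 .$$
The last bound also holds for any randomized scheme that never uses more than $w$ zones. If such a scheme is $\varepsilon$-efficient, then $x^2/(2w)\le\varepsilon x+2+\varepsilon$, which proves the claim. □

## References

[1] A. Abutaleb and V.O.K. Li, Paging strategy optimization in personal communication systems, Wireless Networks 3(3) (1997) 195–204.

[2] A. Aggarwal, B. Schieber and T. Tokuyama, Finding a minimum-weight k-link path in graphs with the concave Monge property and applications, Discrete and Computational Geometry 12 (1994) 263–280.

[3] A. Bar-Noy, Y. Feng and M.J. Golin, Paging mobile users efficiently and optimally, in: *Proc. of IEEE INFOCOM* (2007).

[4] R.E. Barlow, L.C. Hunter and F. Proschan, Optimum checking procedures, Journal of SIAM 11 (1963) 1078–1095.

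[5] F. Beichelt, Minimax inspection strategies for single unit systems, Naval Research Logistics Quarterly 28 (1981) 375–381.

[6] S. Brânzei, D. Paparas and N. Recker, Searching, sorting, and cake cutting in rounds, arXiv:2012.00738 (2020).

[7] H. Diamond, Minimax policies for unobservable inspections, Mathematics of Operations Research 7(1) (1982) 139–153.

[8] Z. Kander and A. Raviv, Maintenance when failure distribution of equipment is only partially known, Naval Research Logistics Quarterly 21(3) (1974).

[9] J.B. Keller, Optimum checking schedules for systems subject to random failure, Management Science 21(3) (1974) 256–260.

[10] B. Krishnamachari, R.-H. Gau, S.B. Wicker and Z.J. Haas, Optimal sequential paging in cellular wireless networks, Wireless Networks 10 (2004) 121–131.

[11] J.L. Massey, Guessing and entropy, in: *Proc. of IEEE International Symposium on Information Theory* (1994) p. 204.

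[12] C. Rose and R. Yates, Minimizing the average cost of paging under delay constraints, Wireless Networks 1(2) (1995) 211–219.

[13] W. Wang, I.F. Akyildiz, G.L. Stüber and B.-Y. Chung, Effective paging schemes with delay bounds as QoS constraints in wireless systems, Wireless Networks 7 (2001) 455–466.
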